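# Spectral clustering with corrupted users: the exact minimax constant in polynomial time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of planted clusters from a conflict matrix on $N$ users when an adversary rewrites the rows and columns of $m$ of them. The number $K$ of clusters is fixed, the clusters have linear sizes and distinct profiles, and the mean conflicts are fixed multiples of $\omega/N$, where $\omega\to\infty$. Suppose that $m=o(N)$, $\log(N/m)=o(\omega)$ and $m/\omega^{K/2}\to\infty$. We prove that the smallest number of misclassified honest users that can be guaranteed with high probability is $(\kappa+o(1))\,m/\sqrt\omega$. The constant $\kappa$ is an explicit function of the $\ell_1$ distances between cluster profiles. A polynomial-time algorithm that knows only $K$ and $m$ comes arbitrarily close to it. The same algorithm tolerates a small constant fraction of corrupted users, however slowly $\omega$ grows, and still misclassifies only $o(N)$ honest users.**

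Keywords: Collaborative Filtering, Spectral Clustering, Planted Partitions, Node Corruption, Minimax Risk

## I. Introduction

A recommender system that groups users by taste relies on data that the users supply, and some accounts are fake or hijacked. The labels given to such accounts matter little. The damage lies in their effect on everyone else, which leads to the question "*How many honest users must be misclassified when $m$ users are corrupted?*"

The main theorem of Tomozei, Massoulié and Marbach [1] concerns a planted partition model with a fixed number of linear-size clusters, degree parameter $\omega\to\infty$, and no corruption. It states that a spectral algorithm misclassifies $o(N)$ users. We keep this model, add an adversary, and replace $o(N)$ by an exact first-order expression.

For example, take $K$ equal clusters, with mean conflict $a\omega/N$ inside clusters and $b\omega/N$ across them, where $a\ne b$. If $m=o(N)$, $\log(N/m)=o(\omega)$ and $m/\omega^{K/2}\to\infty$, the best guarantee that holds with high probability is
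$$(1+o(1))\,\frac m2\sqrt{\frac{K-1}{|a-b|\,\omega}}$$
honest errors. The noise level $a+b$ does not appear. We find the corresponding constant for every matrix of means with distinct rows, and we show that restricting to polynomial time does not change it.

Section II recalls the relaxation that we use. Section III presents the model, the theorems and the algorithm. Sections IV and V prove the upper and lower bounds.

## II. Pseudo-Expectations

Consider a system of polynomial equations and inequalities in bounded real unknowns. A *pseudo-expectation* of degree $t$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $t$ that satisfies the following, whenever degrees permit:

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}[q\phi]=0$ for each equation $\phi=0$ and each polynomial $q$;
- $\tilde{\mathbb E}[q^2\psi_1\cdots\psi_j]\ge0$ for any $j\ge0$ inequalities $\psi_i\ge0$ of the system.

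We use three standard facts; see [2] for background.

1. Pseudo-expectations form a compact convex set, which contains the evaluation at every solution. For fixed $t$ it is described by a semidefinite program of polynomial size.
2. The product of two pseudo-expectations, acting on two copies of the unknowns, is a pseudo-expectation for the doubled system. This holds because tensor products of positive semidefinite matrices are positive semidefinite.
3. Call an inequality *derivable* if the difference of its sides is a sum of terms $q\phi$ and $q^2\psi_1\cdots\psi_j$ of bounded degree. Such inequalities hold under $\tilde{\mathbb E}$ when $t$ is a large enough constant, and they can be added and multiplied. Any inequality in boundedly many Boolean unknowns that is implied by the equations among them is derivable.

Our unknowns and the coefficients of our derivations are polynomially bounded. Solving the programs to accuracy $2^{-N}$ therefore changes our error counts by $o(1)$, and we treat the solutions as exact.

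## III. Robust Spectral Clustering

Without corruption, the planted partition problem is well understood. Spectral methods [3] extend to sparse graphs after regularization [4], [5], and optimal error exponents are known [6], [7], [8].

The works closest to ours allow corrupted nodes. For degrees at least logarithmic, Cai and Li [9] bound the number of misclassified inliers by $(2K+3)m$. For the two-parameter assortative model, Liu and Moitra [10] obtain $O(m)$ errors in addition to an uncorrupted term with the optimal exponent. Ding et al. [11] obtain such a bound for growing $K$, with a factor polynomial in $K$. These last two bounds count the corrupted nodes too, so their term of order $m$ cannot be reduced. Hopkins et al. [12] approach the optimal accuracy for two communities at constant degree under edge corruption. None of these results determines the leading term of the error on honest users.

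We borrow several ideas. Describing an uncorrupted subgraph by polynomial constraints with a spectral certificate follows [11]. Choosing a spread-out pseudo-expectation comes from list-decodable learning [13], [14]. Our use of Grothendieck factorization is modeled on [5]. Hiding one planted structure among many overlapping ones is the idea of Steinhardt's lower bound for semi-random planted clique [15].

The model is that of [1]. Users are divided into a fixed number $K\ge2$ of clusters $C_1,\dots,C_K$, with $|C_k|\sim\alpha_kN$ and $\alpha_k>0$. Let $\sigma_v$ be the cluster of user $v$. The conflict matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, lie in $[0,1]$, and satisfy
$$\mathbb E A_{vu}=p_{\sigma_v\sigma_u},\qquad p_{k\ell}=b_{k\ell}\,\omega/N,\qquad \omega=\omega_N\to\infty .$$
The matrix $(b_{k\ell})$ is fixed and has distinct rows. It may be singular or have zero entries.

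An adversary sees $A$ and $\sigma$ and chooses a set $F$ of at most $m$ users. It replaces their rows and columns, symmetrically, by arbitrary values in $[0,1]$. We observe the resulting matrix $Y$. The *honest error* of a labeling $\hat\sigma$ is
$$\min_\pi\ \#\{v\notin F:\hat\sigma_v\ne\pi(\sigma_v)\},$$
where $\pi$ ranges over permutations of $[K]$.

Put $\theta_{k\ell}=\alpha_\ell b_{k\ell}$, and define
$$\Delta_{kk'}=\sum_\ell|\theta_{k\ell}-\theta_{k'\ell}|,\qquad \Delta_T=\sum_{\{k,k'\}\subseteq T}\Delta_{kk'},\qquad \kappa=\max_{T\subseteq[K],\ |T|\ge2}\frac{|T|-1}{2\sqrt{\Delta_T}}. \tag{1}$$
We prove the following.

**Theorem 1:** For every $\delta>0$ and every sufficiently small $\gamma>0$ there is $\epsilon>0$ with the following property. Suppose that
$$Ne^{-\epsilon\omega}\le m\le\epsilon N\qquad\text{and}\qquad m/\sqrt\omega\to\infty .$$
Then, against any adversary, Algorithm 2 has honest error at most $(\kappa+\delta)\,m/\sqrt\omega$ with high probability. Its inputs are $Y,K,m,\gamma$, and it runs in time polynomial in $N$.

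**Theorem 2:** For every $\delta>0$ there is $\epsilon>0$ with the following property. Suppose that
$$\omega^{K/2}/\epsilon\le m\le\epsilon N$$
and that the entries of $A$ are Bernoulli. Consider any estimator, even one that knows $\alpha,b,\omega,m$ and has unlimited time. There are partitions with $|C_k|\sim\alpha_kN$, and adversaries, for which its honest error is at least $(\kappa-\delta)\,m/\sqrt\omega$ with probability at least $\epsilon$, for all large $N$.

Under the conditions in the abstract, both theorems apply for every $\delta$, so $\kappa$ is the exact constant. In the example of Section I, the maximum in (1) is attained at $T=[K]$. Thus the closest pair of clusters does not determine $\kappa$.

Since $m$ is only an upper bound on $|F|$, we may always take $m=\lfloor\epsilon N\rfloor$ in Theorem 1. This gives the $o(N)$ conclusion of [1] for every $\omega\to\infty$, now with a constant fraction of corrupted users. Our algorithm differs from that of [1], and its running time is a polynomial of high degree. We do not treat bounded $\omega$, growing $K$, or the monotone changes allowed in [10].

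The algorithm starts with a spectral step. Here $c_0$ is the absolute constant of Lemma 1 below, and $\|\cdot\|$ is the operator norm.

---
**Algorithm 1** Initial partition

SPECTRAL-START$(Y,K,m)$

1. Minimize $z$ over $f\in[0,1]^N$ and matrices $M,Q$, subject to
$$\textstyle\sum_vf_v\le2m,\quad |Y_{vu}-M_{vu}|\le(f_v+f_u)Y_{vu},\quad 0\le Q_{vu}\le z/N,\quad \|M-Q\|\le c_0\sqrt z .$$
2. Compute a best rank-$K$ approximation $\hat Q$ of $Q$.
3. Choose $K$ rows of $\hat Q$ as representatives, minimizing the sum of squared distances from each row to its nearest representative. Let $\tau$ be the resulting labeling and $\hat C_k$ its classes.
4. Return $\tau$, $\hat d=2z$, and $\hat\theta_{k\ell}=\mathbf 1_{\hat C_k}^\top Q\mathbf 1_{\hat C_\ell}/|\hat C_k|$.

---

The algorithm then considers *explanations* of the data. An explanation has Boolean unknowns $f_v$ ("$v$ is discarded") and $h_{vk}$ ("$v$ is kept, with label $k$"), with $f_v+\sum_kh_{vk}=1$. Write $h_v=1-f_v$ and $n_{v\ell}=\sum_uY_{vu}h_{u\ell}$. The constraints are as follows.

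- **(C1)** $\sum_vf_v\le(1+\gamma)m$ and $\sum_v(1-h_{v\tau_v})\le\gamma N$.
- **(C2)** $\pm h_{vk}(n_{v\ell}-\hat\theta_{k\ell})\le\gamma\hat d\,h_{vk}$ for all $v,k,\ell$.
- **(C3)** $\|(Y_{vu}h_vh_u)_{v,u}-\Gamma\|\le c_0\sqrt{\hat d}$, for an unknown matrix $\Gamma$ with entries in $[0,\hat d/N]$.

For a given set $S$ of users we add one more constraint. Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero.

- **(C4)** There are a Boolean $S\times[N]$ matrix $W$ and a symmetric matrix $R$, with $|R_{vv'}|\le4\hat d^2/N$, such that
$$\sum_uY_{vu}h_vh_u(1-W_{vu})\le\gamma\hat d\,h_v\quad(v\in S),\qquad \operatorname{off}(WW^\top)-R\preceq\gamma\hat d\,I .$$

Constraint (C4) certifies that small sets of kept users in $S$ have nearly disjoint neighborhoods. It is the source of the exact constant.

We encode $\|M\|\le\lambda$ as $M^\top M+\Xi\Xi^\top=\lambda^2I$, and $M\preceq\lambda I$ as $M+\Xi\Xi^\top=\lambda I$, with new unknowns $\Xi$. The square of every unknown is bounded by $N^3$.

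Let $\mathcal K$ be the set of pseudo-expectations for (C1)–(C3), and $\mathcal K_S$ the set for (C1)–(C4), of a large constant degree depending on $K$. For a pseudo-expectation, write $x_{vk}=\tilde{\mathbb E}h_{vk}$ and $w_v=\sum_kx_{vk}$.

---
**Algorithm 2** Robust clustering

ROBUST-CLUSTERING$(Y,K,m,\gamma)$

1. Replace each $Y_{vu}$, $v<u$, by an independent Bernoulli variable with that mean. Keep $Y$ symmetric with zero diagonal.
2. Run Algorithm 1 and set $\eta=1/(\gamma\sqrt{\hat d})$.
3. Maximize $\sum_v\min(w_v,\eta)$ over $\mathcal K$. Let $S=\{v:w_v<\eta/2\}$. Give each $v\notin S$ a label that maximizes $x_{vk}$.
4. Find probability vectors $(y_v)_{v\in S}$ on $[K]$ that minimize
$$\max_{\mathcal K_S}\ \sum_{v\in S}\big(w_v-\langle y_v,x_v\rangle\big).$$
5. Draw the labels of the users $v\in S$ independently from $y_v$.

---

Step 4 minimizes a convex function whose values and subgradients are given by a semidefinite program. All steps therefore take polynomial time for fixed $K$. If a program is infeasible, the output is arbitrary.

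## IV. The Upper Bound

Constants in $O(\cdot)$ depend only on $K,\alpha,b$. We take $\gamma$ small, then $\epsilon\le\gamma/12$ small in terms of $\gamma$, and then let $N\to\infty$.

Round $A$ with the same uniform random variables that round $Y$ in Step 1. The rounded $A$ has independent Bernoulli entries with the original means, and it agrees with the rounded $Y$ outside the rows and columns of $F$. We may thus assume that both matrices are graphs.

Put $d=\omega\max b_{k\ell}$, $P_{vu}=p_{\sigma_v\sigma_u}$ and $e(E,U)=\sum_{v\in E,u\in U}A_{vu}$. The events in Lemmas 1 and 2 depend only on $A$. On these events, everything before Step 5 is a deterministic argument, valid for every corruption.

### A. Properties of the uncorrupted graph

Let $V$ be the set of users $v$ with $|e(v,C_\ell)-\omega\theta_{\sigma_v\ell}|\le\gamma d/4$ for all $\ell$. These users have degree at most $2d$. Let $X$ consist of the users outside $V$ and their neighbors.

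**Lemma 1:** With high probability, $|X|=o(m/\sqrt\omega)$ and $\|(A-P)_{V\times V}\|\le c_0\sqrt d$, where $c_0$ is an absolute constant.

*Proof:* By Bernstein's inequality, $\mathbb P(v\notin V)\le2Ke^{-\gamma^2d/60}$. The same bound holds given that any one edge is present. Hence $\mathbb E|X|\le2KN(1+d)e^{-\gamma^2d/60}$, and $|X|\le Ne^{-\gamma^2d/100}$ with high probability. This is $o(m/\sqrt\omega)$ for small $\epsilon$.

Theorem 1.1 of [5] states the following for a graph with independent edges and largest edge probability $d/N$. With probability at least $1-1/N$, if the weights of edges at any set of at most $10N/d$ vertices are reduced, the resulting matrix $A'$ satisfies $\|A'-\mathbb EA\|\le c(\sqrt d+\sqrt{d'})$. Here $d'$ is its maximum degree and $c$ is absolute. Delete the edges at users outside $V$, restrict to $V\times V$, and use $\|P-\mathbb EA\|\le1$. ∎

In particular,
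$$e(E,U)\le d|E||U|/N+c_0\sqrt{d|E||U|}\qquad(E,U\subseteq V). \tag{2}$$

The next lemma supplies (C4). It must hold for all sets at once, because the adversary influences $S$.

**Lemma 2:** Let $n=\lceil4m/(\gamma\sqrt d)\rceil$. With high probability, every $E\subseteq V$ with $|E|\le n$ has a subset $E'$ with $|E\setminus E'|\le\gamma^2n$, and a set $Z\subseteq[N]$, such that:

(i) each $v\in E'$ has at most $\gamma d$ neighbors outside $Z$;

(ii) $W=A_{E'\times Z}$ satisfies $\operatorname{off}(WW^\top)-R\preceq\gamma d\,I$ for a symmetric $R$ with zero diagonal and $|R_{vv'}|\le4d^2/N$.

*Proof:* It suffices to treat $|E|=n$. Put $\mu=nd/N$, so that $\mu\le\sqrt d$. There are at most $(ed/\mu)^n$ sets of size $n$.

For a fixed $n$-set $E\subseteq[N]$, the counts $D_u=e(E,u)$, $u\notin E$, are independent and satisfy $\mathbb P(D_u=j)\le\mu^j/j!$. Define
$$L=\begin{cases}1&\text{if }\mu\le d^{-1/20}\quad\text{(case 1)},\\ \mu d^{1/10}&\text{otherwise}\quad\text{(case 2)},\end{cases}\qquad Z=\{u\notin E:D_u\le L\}.$$
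Fix a constant $\rho>0$, small in terms of $\gamma$.

*Edges that miss $Z$.* Let $\xi_u=D_u\mathbf 1\{D_u>L\}$. In case 1,
$$\mathbb E\mu^{-\xi_u/2}\le1+\sum_{j\ge2}\mu^{j/2}/j!\le1+\mu .$$
Since $N\mu=dn$, we get
$$\mathbb P\Big(\sum_u\xi_u>\rho dn\Big)\le\exp\big(dn-\tfrac12\rho dn\log(1/\mu)\big).$$
There are at most $\exp(22n\log(1/\mu))$ sets $E$, so a union bound applies.

In case 2 we have $L\ge d^{1/20}$ and $N\le nd^{21/20}$, and there are at most $d^{2n}$ sets. Also
$$\sum_{j>L}(e\mu)^j/j!\le\sum_{j>L}(e^2\mu/L)^j\le e^{-L}. \tag{3}$$
Thus $\mathbb Ee^{\xi_u}\le1+e^{-L}$. The probability that $\sum_u\xi_u>\rho dn$ is at most $\exp(Ne^{-L}-\rho dn)$, and a union bound again applies.

For $E\subseteq V$, (2) gives $e(E,E)=o(dn)$. Hence at most $2\rho n/\gamma$ users of $E$ violate (i), and we delete them. In case 1, each column of $W$ has at most one nonzero entry, so (ii) holds with $R=0$.

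*Common neighbors in case 2.* Write $\bar A=A-P$ and $G=\operatorname{off}(\bar A_{E\times Z}\bar A_{E\times Z}^\top)$. For sign vectors $s,s'$ on $E$, we have $s^\top Gs'=\sum_{u\notin E}\zeta_u$, where the terms
$$\zeta_u=\mathbf 1\{D_u\le L\}\sum_{v\ne v'}s_vs'_{v'}\bar A_{vu}\bar A_{v'u}$$
are independent. The double sum has mean zero and absolute value at most $(D_u+\mu)^2$. By (3), $|\mathbb E\zeta_u|\le e^{-L}$, so $\sum_u|\mathbb E\zeta_u|=o(dn)$.

Put $\beta_u=\sum_vs_v\bar A_{vu}$, and define $\beta'_u$ likewise. On $\{D_u\le L\}$,
$$|\beta_u|,|\beta'_u|\le2L,\qquad |\zeta_u|\le|\beta_u\beta'_u|+2L .$$
For $y\le2L$, Bernstein's inequality gives $\mathbb P(|\beta_u|>y)\le2e^{-y^2/(4L)}$, and likewise for $\beta'_u$. Thus $\zeta_u$ has sub-exponential norm $O(L)$. Bernstein's inequality for sub-exponential sums [16, Thm. 2.8.1] now yields, for an absolute $c>0$,
$$\mathbb P(s^\top Gs'>\rho dn)\le2\exp\Big(-c\min\Big\{\frac{\rho^2d^2n^2}{NL^2},\frac{\rho dn}L\Big\}\Big)\le2\exp(-c\rho^2nd^{3/10}).$$
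A union bound over the $4^nd^{2n}$ choices of $(s,s',E)$ gives $\|G\|_{\infty\to1}\le\rho dn$ for all $E$.

Grothendieck's factorization theorem [17] provides probability vectors $\lambda,\lambda'$ such that, for all $x,y$,
$$|x^\top Gy|\le2\|G\|_{\infty\to1}\Big(\sum_v\lambda_vx_v^2\Big)^{1/2}\Big(\sum_v\lambda'_vy_v^2\Big)^{1/2}.$$
Delete the at most $2\sqrt\rho\,n$ users at which $\lambda_v$ or $\lambda'_v$ exceeds $1/(\sqrt\rho\,n)$. The remaining principal submatrix of $G$ has norm at most $2\sqrt\rho\,d\le\gamma d$. It equals $\operatorname{off}(WW^\top)-R$, where, for $v\ne v'$,
$$R_{vv'}=\sum_{u\in Z}\big(A_{vu}P_{v'u}+P_{vu}A_{v'u}-P_{vu}P_{v'u}\big).$$
Degrees in $V$ are at most $2d$, so $|R_{vv'}|\le4d^2/N$. Finally, $2\rho/\gamma+2\sqrt\rho\le\gamma^2$ for small $\rho$. ∎

### B. The initial partition and the true explanation

**Lemma 3:** After a permutation of labels, Algorithm 1 satisfies
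$$d\le\hat d\le2d,\qquad \#\{v:\tau_v\ne\sigma_v\}\le\gamma N/2,\qquad |\hat\theta_{k\ell}-\omega\theta_{k\ell}|\le\gamma d/4 .$$

*Proof:* Let $f$ be the indicator of $F\cup X$. Let $M$ and $Q$ be $A$ and $P$ with those rows and columns set to zero. This point is feasible with $z=d$, so the optimum has $z\le d$.

For an optimal point, let $H_0=\{v\notin F\cup X:f_v\le\sqrt\epsilon\}$. At most $4\sqrt\epsilon N$ users lie outside $H_0$. On $H_0\times H_0$ we have $|A-M|\le2\sqrt\epsilon A$ entrywise, and hence
$$\|(Q-P)_{H_0\times H_0}\|\le2c_0\sqrt d+4\sqrt\epsilon\,d .$$
The other entries of $Q-P$ number at most $8\sqrt\epsilon N^2$, and each has size at most $d/N$. It follows that $\|Q-P\|=O(\epsilon^{1/4}d)$. Averaging over a block on which $P=d/N$ gives $z\ge d/2$.

Since $P$ has rank at most $K$, we get $\|\hat Q-P\|_F^2\le8K\|Q-P\|^2=O(\sqrt\epsilon\,d^2)$. Choosing from each cluster the row of $\hat Q$ nearest to its true value costs at most $4\|\hat Q-P\|_F^2$ in Step 3. So the matrix of assigned representatives lies within $3\|\hat Q-P\|_F$ of $P$ in Frobenius norm.

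Distinct rows of $P$ are at distance at least a constant times $d/\sqrt N$. Therefore all but $O(\sqrt\epsilon N)$ users have a representative closer to their true row than half this separation. Among these users, different clusters use different representatives. There are only $K$ representatives, so each cluster uses exactly one.

Thus $\tau$ has $O(\sqrt\epsilon N)$ errors, and $\hat\theta_{k\ell}=\omega\theta_{k\ell}+O(\epsilon^{1/4}d)$. Take $\epsilon$ small. ∎

We fix this permutation from now on.

**Lemma 4:** Let $U_0\supseteq F\cup X$ with $|U_0|\le(1+\gamma/2)m$. There is $U\supseteq U_0$, with $|U\setminus U_0|=o(m/\sqrt\omega)$, such that $h_{vk}=\mathbf 1\{v\in C_k\setminus U\}$ satisfies (C1)–(C3).

*Proof:* Start from $U_0$, and repeatedly add a user with more than $\gamma d/2$ neighbors, in $A$, in the current set. Let $J$ consist of the first $j\le m$ users added. They lie outside $X$, so they and their neighbors lie in $V$. By (2),
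$$\gamma dj/2\le3\epsilon dj+c_0\sqrt{3djm}.$$
Hence $j=O(m/(\gamma^2d))$, and the process stops after $o(m/\sqrt\omega)$ steps.

Constraint (C1) follows from Lemma 3. For $v\notin U$ we have $n_{v\ell}=e(v,C_\ell\setminus U)$, which is within $3\gamma d/4$ of $\omega\theta_{\sigma_v\ell}$. This gives (C2). Lemma 1 gives (C3) with $\Gamma_{vu}=P_{vu}h_vh_u$. ∎

### C. Comparing two explanations

Take two copies of the unknowns, the second marked by primes. Define the Boolean expressions
$$g_v=\sum_{k\ne k'}h_{vk}h'_{vk'},\qquad a_v=h_vf'_v+g_v,\qquad a'_v=h'_vf_v+g_v .$$
So $g_v=1$ when both copies keep $v$ but label it differently. Write $|g|=\sum_vg_v$, and similarly for $a$ and $a'$.

**Lemma 5:** There is $c_1=O(1)$ such that
$$|g|\le c_1m/\omega \tag{4}$$
is derivable from (C1)–(C3). With (C4), one can also derive
$$\omega\sum_{v\in S}\sum_{k,k'}\Delta_{kk'}h_{vk}h'_{vk'}\le\sum_u(h_uf'_u+f_uh'_u)+O(\gamma m). \tag{5}$$

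*Proof:* For $k\ne k'$, let $s_\ell$ be the sign of $\theta_{k\ell}-\theta_{k'\ell}$. The Boolean inequality
$$\sum_\ell s_\ell(h_{u\ell}-h'_{u\ell})\le a_u+a'_u$$
gives $\sum_\ell s_\ell(n_{v\ell}-n'_{v\ell})\le\sum_uY_{vu}(a_u+a'_u)$. Multiply by $h_{vk}h'_{vk'}$, apply (C2) and Lemma 3, and sum over $k\ne k'$:
$$\omega\sum_{k,k'}\Delta_{kk'}h_{vk}h'_{vk'}\le6K\gamma d\,g_v+g_v\sum_uY_{vu}(a_u+a'_u). \tag{6}$$

*Derivation of (4).* Constraint (C1) gives
$$|a|\le|g|+2m,\qquad |a|\le\sum_u(2-h_{u\tau_u}-h'_{u\tau_u})\le2\gamma N .$$
Let $M=(Y_{vu}h_vh_u)-\Gamma$ and $\Delta_*=\min_{k\ne k'}\Delta_{kk'}$. Since $g_v=g_vh_v$ and $a_u=a_uh_u$, we have $g^\top Ya=g^\top\Gamma a+g^\top Ma$. The first term is at most $(\hat d/N)|g||a|\le4\gamma d|g|$. Completing a square and using (C3),
$$g^\top Ma\le\frac{\omega\Delta_*}8|g|+\frac2{\omega\Delta_*}\|Ma\|^2\le\frac{\omega\Delta_*}8|g|+\frac{2c_0^2\hat d}{\omega\Delta_*}|a| .$$
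The same bounds hold for $a'$. Summing (6) over $v$ gives
$$\omega\Delta_*|g|\le\big(\omega\Delta_*/4+O(\gamma\omega)+O(1)\big)|g|+O(m),$$
which proves (4).

*Derivation of (5).* Put $D_u=\sum_{v\in S}g_vW_{vu}$. We have the Boolean inequality
$$g_vY_{vu}a_u\le g_vW_{vu}a_u+g_vY_{vu}h_vh_u(1-W_{vu}).$$
By (C4), it follows that
$$\sum_{v\in S}g_v\sum_uY_{vu}a_u\le\sum_ua_uD_u+\gamma\hat d|g| .$$
The expression $D_u^2-D_u=\sum_{v\ne v'}g_vg_{v'}W_{vu}W_{v'u}$ is derivably nonnegative. The identity
$$a_u+(D_u^2-D_u)-a_uD_u=a_u(D_u-1)^2+(1-a_u)(D_u^2-D_u)$$
therefore gives $a_uD_u\le a_u+D_u^2-D_u$. By (C4) again,
$$\sum_u(D_u^2-D_u)=g_S^\top\operatorname{off}(WW^\top)g_S\le\gamma\hat d|g|+\frac{4\hat d^2}N|g|^2 .$$
Multiplying (4) by $|g|$ and applying (4) once more gives $|g|^2\le c_1^2m^2/\omega^2$. Since $m/N\le\gamma$, the right side above is $O(\gamma m)$. Hence
$$\sum_{v\in S}g_v\sum_uY_{vu}a_u\le|a|+O(\gamma m),$$
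and likewise for $a'$. Sum (6) over $S$. Then (5) follows from (4) and $|a|+|a'|=\sum_u(h_uf'_u+f_uh'_u)+2|g|$.

Every step has degree bounded in terms of $K$. ∎

### D. The value of the game

**Lemma 6:** For every $x\in[0,\infty)^K$,
$$\sum_kx_k-\max_kx_k\le\kappa\sqrt{2x^\top\Delta x}.$$

*Proof:* Let $J(\ell,y)=\{k:\theta_{k\ell}>y\}$ and $x(J)=\sum_{k\in J}x_k$. On the simplex,
$$x^\top\Delta x=2\sum_\ell\int_0^\infty x(J(\ell,y))\,\big(1-x(J(\ell,y))\big)\,dy ,$$
which is concave in $x$. So $\sqrt{x^\top\Delta x}$ is concave on the simplex. Being homogeneous, it is superadditive on the orthant.

Write $x=\sum_jt_j\mathbf 1_{T_j}$, with $t_j\ge0$ and nested nonempty sets $T_j$. By (1),
$$\sum_kx_k-\max_kx_k=\sum_jt_j(|T_j|-1)\le\kappa\sum_jt_j\sqrt{2\,\mathbf 1_{T_j}^\top\Delta\mathbf 1_{T_j}}\le\kappa\sqrt{2x^\top\Delta x}.\qquad∎$$

**Lemma 7:** If $\mathcal K_S$ is nonempty, the optimal value in Step 4 is at most $(\kappa+O(\gamma))\,m/\sqrt\omega$.

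*Proof:* By the minimax theorem, the value equals $\max_{\mathcal K_S}\sum_{v\in S}r_v$, where $r_v=w_v-\max_kx_{vk}$. Fix an element of $\mathcal K_S$, and apply Lemma 5 to its product with itself. Let $S'=\{v\in S:w_v\le\gamma\}$ and $s=|S'|$.

We have $w_vr_v\le\sum_{k\ne k'}x_{vk}x_{vk'}$. So (4) gives
$$\sum_{v\in S\setminus S'}r_v\le\frac{c_1m}{\gamma\omega}=o(m/\sqrt\omega).$$

By (C1), $\sum_u(1-w_u)\le(1+\gamma)m$. Hence $s\le2m$, and
$$\sum_uw_u(1-w_u)\le\sum_{u\in S'}w_u+\sum_{u\notin S'}(1-w_u)\le(1+5\gamma)m-s .$$
Thus (5) gives $\omega\sum_{v\in S'}x_v^\top\Delta x_v\le2(m'-s)$, where $m'=(1+O(\gamma))m$. By Lemma 6 and the Cauchy–Schwarz inequality,
$$\sum_{v\in S'}r_v\le\kappa\sqrt{4s(m'-s)/\omega}\le\kappa m'/\sqrt\omega .\qquad∎$$

### E. Proof of Theorem 1

Apply Lemma 4 to $F\cup X$. Let $H$ be the kept set and $\mathbb E^*\in\mathcal K$ the evaluation at this explanation. All but $o(m/\sqrt\omega)$ honest users lie in $H$. Let $\bar{\mathbb E}$ be the optimizer in Step 3, with marginals $\bar x,\bar w$.

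*Users outside $S$.* Applying (4) to the product of $\bar{\mathbb E}$ and $\mathbb E^*$ gives
$$\sum_{v\in H}\sum_{k\ne\sigma_v}\bar x_{vk}\le c_1m/\omega .$$
Each misclassified user in $H\setminus S$ contributes at least $\bar w_v/2\ge\eta/4$ to this sum. There are therefore $O(\gamma m/\sqrt\omega)$ of them.

*The size of $S\cap H$.* Compare $\bar{\mathbb E}$ with $(1-\eta)\bar{\mathbb E}+\eta\mathbb E^*$ in the objective of Step 3. Each user in $S\cap H$ gains at least $\eta/2$, and no user in $H$ loses. Each of the at most $2m$ users outside $H$ loses at most $\eta^2$. Optimality gives $|S\cap H|\le4\eta m\le n$.

*Users in $S$.* Apply Lemma 2 to $E=S\cap H$. The set $E\setminus E'$ has $O(\gamma m/\sqrt\omega)$ elements. Apply Lemma 4 again, to $H^c\cup(E\setminus E')$, and let $H'\subseteq H$ be the new kept set. Then $|H\setminus H'|=O(\gamma m/\sqrt\omega)$ and $S\cap H'\subseteq E'$.

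Pad the matrices $W$ and $R$ of Lemma 2 with zeros. Since $Y=A$ on $H'\times H'$, the new explanation also satisfies (C4), and so it belongs to $\mathcal K_S$. Its payoff in Step 4 is $\sum_{v\in S\cap H'}(1-y_{v\sigma_v})$. This is the expected number of errors on $S\cap H'$ in Step 5, and by Lemma 7 it is at most $(\kappa+O(\gamma))m/\sqrt\omega$.

These errors are conditionally independent, and $m/\sqrt\omega\to\infty$. By Chebyshev's inequality, their number exceeds its mean by at most $\gamma m/\sqrt\omega$ with high probability. Adding all contributions, the honest error is at most $(\kappa+O(\gamma))m/\sqrt\omega$. ∎

## V. The Lower Bound

We construct one random matrix $Y$ that is a corruption of $r$ different planted graphs, which we call *worlds*. Fix a small $\rho>0$, take $\epsilon$ small in terms of $\rho$, and let $N\to\infty$. The hypothesis of Theorem 2 gives $\omega\le\epsilon^2N$, so every $p_{k\ell}$ is $O(\epsilon^2)$.

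### A. Worlds and groups

Let $T$ attain the maximum in (1). Put
$$q=|T|,\qquad r=\lceil\sqrt{\omega\Delta_T}\rceil,\qquad \Lambda=\kappa m/\sqrt\omega .$$
There are $O(\omega^{K/2})=O(\epsilon m)$ injections from $T$ to $[r]$. Fix a partition $\sigma$ with the required cluster sizes. Choose a set $S$ of users, indexed by equally many copies of each injection, such that
$$(1-2\rho)m/2\le|S|\le(1-\rho)m/2 .$$
Write $i_k(v)$, $k\in T$, for the values of the injection of $v\in S$.

User $v$ *belongs* to the $q$ worlds $i_k(v)$, and in world $i_k(v)$ it has label $k$. Let $S_i$ be the set of users that belong to world $i$. Define $\sigma^i$ by these labels on $S_i$, and by $\sigma$ elsewhere. Since $|S_i|=q|S|/r=o(N)$, each $\sigma^i$ has the required cluster sizes.

For each nonempty $J\subseteq T$, with $j=|J|$, we partition $S$ into *$J$-groups*. The members of a group must have the same values $(i_k)_{k\notin J}$, and pairwise disjoint sets $\{i_k:k\in J\}$.

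To do so, fix the copy and the values $(i_k)_{k\notin J}$. This leaves $r'=r-q+j$ worlds. Baranyai's theorem [18] states that the $j$-subsets of an $r'$-set can be partitioned into $\big\lceil\binom{r'}j/\lfloor r'/j\rfloor\big\rceil$ families of pairwise disjoint sets. Apply it once for each of the $j!$ orderings. In total this gives $(1+o(1))\,j|S|/r$ $J$-groups.

We say that a $J$-group is *charged* to each of the worlds $i_k$, $k\notin J$. Every choice of $(i_k)_{k\notin J}$ produces the same number of groups. So each world is charged for
$$(1+o(1))\,j(q-j)|S|/r^2 \tag{7}$$
$J$-groups.

### B. The coupling

Put $\lambda_{k\ell}=-\log(1-p_{k\ell})$. Let $\lambda_{J\ell}$ be the length of the set of $y>0$ for which $\{k\in T:\lambda_{k\ell}>y\}=J$. Then
$$\sum_{J\ni k}\lambda_{J\ell}=\lambda_{k\ell},\qquad \sum_J|J|(q-|J|)\lambda_{J\ell}=\sum_{\{k,k'\}\subseteq T}|\lambda_{k\ell}-\lambda_{k'\ell}| . \tag{8}$$
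Give each $J$-group an independent random set. It contains each $u\notin S$ independently with probability $1-e^{-\lambda_{J\sigma_u}}$.

Define $Y$ as follows.

- Pairs outside $S$ are sampled from the planted model with labels $\sigma$.
- Each $v\in S$ is joined to the union of the sets of all its groups.
- Two users of $S$ that share exactly one world $i$ are joined independently, with the probability prescribed by $\sigma^i$.
- All other pairs in $S$ are non-edges.

Define the graph $A^i$ of world $i$ as follows.

- It agrees with $Y$ on pairs outside $S$, and on pairs in $S_i$ that share only world $i$.
- If $i_k(v)=i$, the neighbors of $v$ outside $S$ are the union of the sets of its $J$-groups with $J\ni k$.
- All remaining entries are sampled afresh, with the probabilities prescribed by $\sigma^i$.

By the disjointness within groups, each random set is used by at most one row of $A^i$. By (8), a row with label $k$ contains $u\notin S$ with probability $1-e^{-\lambda_{k\sigma_u}}=p_{k\sigma_u}$. So $A^i$ has exactly the planted law with labels $\sigma^i$.

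Let $O_i$ be the set of users in $S_i$ that are adjacent in $A^i$ to a user of $S_i$ with whom they share a second world. Let $Z_i$ be the union of the sets of the groups charged to world $i$. Put
$$F_i=(S\setminus S_i)\cup O_i\cup Z_i .$$
Then $Y$ and $A^i$ agree outside the rows and columns of $F_i$.

By (7) and (8),
$$\mathbb E|Z_i|\le(1+O(\epsilon))\,\frac{|S|}{r^2}\,\omega\Delta_T\le(1-\rho/2)\,m/2 .$$
Memberships in $Z_i$ are independent. Hence $|Z_i|\le m/2$, and so $|F_i|\le m$, with high probability.

Each user in $S_i$ shares a second world with $O(|S|/r^2)=O(m/\omega)$ other users of $S_i$. It therefore lies in $O_i$ with probability $O(m/N)$, which gives $\mathbb E|O_i|=O(\epsilon\Lambda)$.

In world $i$, the adversary samples $(Y,F_i)$ from its conditional law given $A^i$. It presents $Y$ if $|F_i|\le m$, and otherwise changes nothing.

### C. Proof of Theorem 2

Let $\hat\sigma$ be the output of the estimator on $Y$. Let $\pi$ minimize the Hamming distance between $\hat\sigma$ and $\pi\circ\sigma$, and put
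$$L_i=\#\{v\in S_i:\hat\sigma_v\ne\pi(\sigma^i_v)\}.$$

Suppose that $|F_i|\le m$ and that the honest error in world $i$ is below $\Lambda$. Its optimal permutation then matches $\hat\sigma$ to $\sigma$ on all but $2\epsilon N$ users. For small $\epsilon$, this permutation must be $\pi$. So on $\{|F_i|\le m\}$, the honest error is at least $\min(\Lambda,L_i-|O_i|)$.

Each user of $S$ has $q$ different labels in its $q$ worlds, and $\hat\sigma$ matches at most one of them. Hence $\sum_iL_i\ge(q-1)|S|$, and some world $i$ satisfies
$$\mathbb EL_i\ge(q-1)|S|/r\ge(1-3\rho)\Lambda .$$
Also $L_i\le q|S|/r\le2\Lambda$. It follows that $\mathbb P\big(L_i\ge(1-4\rho)\Lambda\big)\ge\rho/2$.

By Markov's inequality, $\mathbb P(|O_i|>\rho\Lambda)=O(\epsilon/\rho)$, which is at most $\rho/8$ for small $\epsilon$. Thus, with probability at least $\rho/4$, the honest error in world $i$ is at least $(1-5\rho)\Lambda$. Choose $\rho$ with $5\rho\kappa\le\delta$, and $\epsilon\le\rho/4$. ∎
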